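# Squaring the dual Bellman operator: polylogarithmic dependence on the horizon for a class of deterministic concave dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpio and Kamihigashi showed that, for a class of deterministic dynamic programs with linear constraints, value iteration can be run on Legendre-Fenchel conjugates, with error of order $\beta^i$ after $i$ steps. We replace iteration by repeated squaring. We allow any bounded, concave, upper semicontinuous return and any closed convex constraints on a compact state space of radius $R$ in $\mathbb R^N$. If the value function is $\Lambda$-Lipschitz, the error after $k$ steps is of order $\beta^{2^k}$ plus a prescribed tolerance. Uniform accuracy $\epsilon\Lambda R$ then costs $C_N(\epsilon^{-1}\log_2\frac{2}{1-\beta})^{O(N^2)}$ arithmetic operations and first-order evaluations of the conjugate of the return, discretization included. The earlier general bounds known to us grow at least linearly in $1/(1-\beta)$. If some interior state is sustainable, a similar bound holds without the Lipschitz condition, away from the boundary and with error relative to the range of total returns. For deterministic algorithms, no polylogarithmic bound holds on the whole class of Carpio and Kamihigashi, where states are unbounded, or in the presence of random shocks.

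**Keywords:** dynamic programming; Legendre-Fenchel transform; Bellman operator; doubling algorithm; cutting planes

**Mathematics Subject Classification:** 90C39; 90C25; 90C60

## 1. Introduction

The use of Legendre-Fenchel conjugates in dynamic programming goes back to Bellman and Karush [3]. Carpio and Kamihigashi [4] applied them to the infinite-horizon problem of maximizing $\sum_t\beta^tu(c_t)$ subject to

$$x_{t+1}=Ax_t-Dc_t\ge0,\qquad c_t\ge0. \tag{1}$$

There $u$ is bounded, continuous and concave, $A$ and $D$ are nonnegative, and $A$ has exactly one positive entry in each row and column. Their main result [4, Theorem 4.1] says that conjugation turns the Bellman operator into

$$(B_*f)(p)=u_*(D^\top A^{-\top}p)+\beta f(A^{-\top}p/\beta), \tag{2}$$

and that the value function $\hat v$ satisfies

$$\|B_*^iv_*-\hat v_*\|\le\beta^i\|v_*-\hat v_*\|. \tag{3}$$

They call the resulting algorithm fast value iteration (FVI). They leave both nonlinear constraints and discretization error for later work.

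To halve the error, (3) requires a number of steps proportional to the effective horizon $H=1/(1-\beta)$. Later work has enlarged the class of problems but kept this dependence. The conjugate value iteration of Kolarijani, Max and Mohajerin Esfahani [10] contracts at rate $\beta$, and its bound on the discretization error carries a factor $H$. Polyhedral methods [6, 9, 11] handle general convex constraints, and their known complexity bounds are polynomial in $H$. For example, Leclère [11] bounds the number of iterations by $O(H^{N+2}\epsilon^{-N-1})$ when the Lipschitz constant, diameter and range of returns are fixed. These methods also allow shocks, but their bounds remain polynomial in $H$ without them. The deterministic bound of Barros et al. [2] is free of $N$ but doubly exponential in the horizon.

We show that for deterministic concave problems on a compact state space, with a Lipschitz value function, the dependence on $H$ can be made polylogarithmic. Theorem 5.1 replaces the factor $\beta^i$ in (3) by $\beta^{2^k}$, up to a prescribed tolerance that includes all discretization error. It allows nonlinear constraints and state-dependent returns, and it needs no smoothness, strict concavity or turnpike property. Accuracy is measured relative to the Lipschitz constant times the radius of the state space. A variant, valid away from the boundary, replaces the Lipschitz condition by a sustainable interior state.

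The method is to square the dual Bellman operator repeatedly. Doubling is familiar in linear-quadratic control, where the squared operator keeps its form; see Anderson [1] and, for a max-plus dual version, Zhang and Dower [18]. In general the squared operator must be approximated, and the usual estimate multiplies each approximation error by $H$. Our main step, Theorem 4.1, avoids this loss. It builds a small polyhedral model that may be inaccurate on most of its domain and yet has almost the right fixed point.

The proof averages paths over time. This device was used in growth theory by Gale [7], and by Fleischer and Skutella [5] to obtain approximation schemes for flows over time that are polynomial in the logarithm of the horizon.

Our result concerns complexity, and its constants are far too large for practical use. Unlike (2), our steps solve linear programs. Our assumptions also exclude some problems covered by [4]; Proposition 6.2 shows that some exclusion is unavoidable.

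Sections 2 and 3 collect the tools and set up the problem. Section 4 shows how to square and compress a dual Bellman operator. Section 5 gives the algorithm and the main theorem. Section 6 contains examples and lower bounds, and Section 7 concludes.

## 2. Preliminaries I: convex analysis

We measure states in the norm $|\cdot|_1$ and prices in the norm $|\cdot|_\infty$. The (concave) conjugate of a function $f$ on $Y\subset\mathbb R^N$ is

$$f_*(p)=\inf_{x\in Y}\{p^\top x-f(x)\}.$$

Conjugation does not increase uniform distances. If $f$ is concave and continuous on a compact convex set $Y$, then $f_{**}=f$ on $Y$.

An *operation* is an arithmetic operation, comparison or square root of real numbers. The constant in $O_N(\cdot)$ depends only on $N$. We use four known facts.

**Lemma 2.1.**

(a) (Sion [16]) *Let $Y,Z$ be nonempty, compact and convex. If $\Phi:Y\times Z\to\mathbb R$ is convex and lower semicontinuous in $y$, and concave and upper semicontinuous in $z$, then $\min_y\max_z\Phi=\max_z\min_y\Phi$.*

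(b) (Minkowski; see [15, Section 2.3]) *Let $S\subset\mathbb R^d$ be a convex body with centroid $\bar z$. If $s$ is affine and nonnegative on $S$, then $s(\bar z)\ge(d+1)^{-1}\max_Ss$.*

(c) (Megiddo [13]) *A linear program with $O_N(1)$ variables and $m$ constraints can be solved in $O_N(m)$ operations.*

(d) (Ellipsoid method [14]) *A concave 2-Lipschitz function on $[-1,1]^N$ can be maximized to within $\eta\in(0,1)$ with $O_N(\log(2/\eta))$ operations and evaluations of its value and a supergradient.*

In (c), optimal multipliers can be found in $O_N(m^2)$ operations. Delete constraints one at a time whenever this leaves the optimal value unchanged. Only $O_N(1)$ constraints survive, and the dual of the remaining program has bounded size.

The next lemma rests on a standard rounding argument (cf. [8]) and is proved in the Appendix.

**Lemma 2.2.** *Let $\Sigma\subset\mathbb R^d$ be a polytope with nonempty interior, given as the projection of a system of $m$ linear inequalities in $2d$ variables. Let $\delta\in(0,1)$. In $O_d(m\delta^{-d})$ operations one can find a set $\mathcal N\subset\Sigma$ of $O_d(\delta^{-d})$ points such that:*

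(a) $\Sigma\subset\mathcal N+\delta(\Sigma-\Sigma)$;

(b) *every closed half-space that meets $\mathcal N$ contains at least a fraction $c_d\delta^d$ of the volume of $\Sigma$, where $c_d>0$ depends only on $d$.*

## 3. Preliminaries II: dynamic programming

We study the value function

$$\hat v(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^tr(x_t,x_{t+1}):x_{t+1}\in\Gamma(x_t)\text{ for all }t\Big\},\qquad x_0\in X.$$

**Assumption 3.1.** (i) $\beta\in(0,1)$. (ii) $X\subset\mathbb R^N$ is nonempty, compact and convex, and $|x|_1\le R$ on $X$, where $R>0$. (iii) $\Gamma:X\to2^X$ has nonempty values and a closed convex graph $G$. (iv) $r:G\to\mathbb R$ is bounded, concave and upper semicontinuous.

By standard arguments [17], $\hat v$ is concave and is the unique bounded fixed point of the contraction

$$(Bv)(x)=\sup_{y\in\Gamma(x)}\{r(x,y)+\beta v(y)\}.$$

Our algorithm sees $\Gamma$ and $r$ only through the conjugate

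$$r_*(p,p')=\min_{(x,y)\in G}\{p^\top x+p'^\top y-r(x,y)\}.$$

A *query* to a conjugate submits a price vector and receives the value of the conjugate together with some minimizer.

Fix $\Lambda>0$ and let $Q=[-\Lambda,\Lambda]^N$. Let $C(Q)$ be the space of continuous functions on $Q$ with the sup norm $\|\cdot\|$. From now on the *dual Bellman operator* is

$$(B_*f)(p)=\max_{q\in Q}\{r_*(p,-\beta q)+\beta f(q)\},\qquad p\in Q. \tag{4}$$

Dual operators of this kind, with prices bounded by a Lipschitz constant, were used for polyhedral problems by Leclère et al. [12]. In the setting of [4], $r_*(p,-\beta q)$ equals $u_*(D^\top A^{-\top}p)$ if $q\le A^{-\top}p/\beta$, and $-\infty$ otherwise. So for nondecreasing $f$ and unrestricted prices, (4) reduces to (2).

The operator (4) is a contraction on $C(Q)$ and preserves concavity. Let $\hat f$ be its fixed point. The Appendix proves the following relations between $\hat f$ and $\hat v$.

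**Lemma 3.1.** *Let Assumption 3.1 hold.*

(a) *If $\hat v$ is $\Lambda$-Lipschitz, then $\hat f=\hat v_*$ on $Q$ and $\hat f_*=\hat v$ on $X$.*

(b) *Suppose that, for some $\sigma,V>0$,*

$$0\in\Gamma(0),\qquad\{x:|x|_1\le\sigma\}\subset X,\qquad\sup r-\inf r\le(1-\beta)V. \tag{5}$$

*If $\eta\in(0,1)$ and $\Lambda=V/(\sigma\eta^2)$, then $\hat v\le\hat f_*\le\hat v+\eta V$ on $(1-\eta)X$.*

After a translation, (5) holds for some $\sigma$ and $V$ whenever an interior state $\bar x$ is *sustainable*, meaning that $\bar x\in\Gamma(\bar x)$. It allows infinite marginal returns at the boundary.

## 4. Squaring and compressing the dual Bellman operator

Dividing states by $R$, prices by $\Lambda$ and returns by $\Lambda R$, we may assume that $R=\Lambda=1$. Thus $Q=[-1,1]^N$ in this section.

A *kernel* is a concave function $g:Q\times Q\to\mathbb R$ such that

$$|g(p,q)-g(p',q')|\le|p-p'|_\infty+|q-q'|_\infty.$$

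A *cut* of $g$ at $(p,q)$ is an affine kernel $a\ge g$ with $a(p,q)=g(p,q)$. For $b\in(0,1)$ define

$$(T_{g,b}f)(p)=\max_{q\in Q}\{g(p,q)+bf(q)\}.$$

This is a contraction on $C(Q)$. Its fixed point $f_{g,b}$ is concave and 1-Lipschitz, and is nondecreasing in $g$. An *optimal path* for $(g,b)$ is a sequence $\{p_t\}$ in $Q$ with

$$f_{g,b}(p_t)=g(p_t,p_{t+1})+bf_{g,b}(p_{t+1})\quad\text{for all }t.$$

Such a path starts from every point of $Q$.

The function $g_0(p,q)=r_*(p,-\beta q)$ is a kernel, one query yields a cut of it, and $B_*=T_{g_0,\beta}$.

**Lemma 4.1.** *Let $h$ be the minimum of $m$ affine kernels, and let*

$$h^{[b]}(p,q)=\max_{\pi\in Q}\{h(p,\pi)+bh(\pi,q)\}.$$

*Then $h^{[b]}$ is a kernel and $f_{h^{[b]},b^2}=f_{h,b}$. A cut of $h^{[b]}$ at any point can be computed in $O_N(m^2)$ operations.*

**Proof.** Maximizing over $\pi$ preserves concavity and the Lipschitz bound. Since $T_{h^{[b]},b^2}=T_{h,b}^2$, the fixed points agree.

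Write $h=\min_ia_i$. Then $h^{[b]}(p,q)$ is the maximum of $\rho+b\rho'$ subject to $\rho\le a_i(p,\pi)$ and $\rho'\le a_i(\pi,q)$ for all $i$, and $\pi\in Q$. Optimal multipliers for the first two groups of constraints have the form $\mu$ and $b\mu'$, where $\mu,\mu'$ are probability vectors. The function

$$a(p',q')=\max_{\pi\in Q}\Big\{\sum_i\mu_ia_i(p',\pi)+b\sum_i\mu_i'a_i(\pi,q')\Big\}$$

is an affine kernel that majorizes $h^{[b]}$. By linear programming duality, it equals $h^{[b]}$ at $(p,q)$. ∎

For a kernel $g$, let $g^\circ=\max_{p\in Q}g(p,p)$ be its best stationary return.

**Lemma 4.2.** *For all $p\in Q$ we have $|(1-b)f_{g,b}(p)-g^\circ|\le2(1-b)$.*

**Proof.** Write $f=f_{g,b}$ and let $p^\circ$ attain $g^\circ$. Then $f(p^\circ)\ge g^\circ+bf(p^\circ)$ and $f(p)\ge f(p^\circ)-2$, which gives the lower bound.

For the upper bound, take an optimal path from $p$. Set $\tilde p=(1-b)\sum_tb^tp_t$ and $\tilde q=(1-b)\sum_tb^tp_{t+1}$. Then $\tilde p-\tilde q=(1-b)(p-\tilde q)$. By concavity,

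$$(1-b)f(p)\le g(\tilde p,\tilde q)\le g(\tilde q,\tilde q)+2(1-b)\le g^\circ+2(1-b).\qquad∎$$

We now compress a kernel $g$ to a minimum of few cuts. Fix $b\in(0,1)$, let $J=\lceil\log_2\frac1{1-b}\rceil\ge1$, and fix an integer $n\ge12J$. Put

$$d=2N+1,\qquad\theta=n^{-(N+1)},\qquad\delta=\frac{\theta}{n(d+1)},\qquad M=n^{(N+2)d+2}.$$

The letter $L$ will range over the time scales $1,2,4,\dots,2^J$. Note that

$$1-b<2/L,\qquad b^{2^J}\le e^{-1}<3/8. \tag{6}$$

Let $\gamma$ satisfy $g^\circ-(1-b)\le\gamma\le g^\circ$. For a kernel $h$, define three convex subsets of $\mathbb R^d$:

$$\begin{aligned}
E(h)&=\{(p,q,\rho)\in Q\times Q\times\mathbb R:\rho\le h(p,q)\},\\
S_L(h)&=\{(p,q,\rho)\in E(h):|p-q|_\infty\le2/L,\ \rho\ge\gamma-6/L\},\\
\Sigma_L(h)&=\{z\in E(h):\theta z+(1-\theta)z'\in S_L(h)\text{ for some }z'\in E(h)\}.
\end{aligned}$$

All three shrink when $h$ decreases, and $S_L(h)\subset\Sigma_L(h)$. We shall see that $S_L$ contains the average of any $L$ consecutive steps of an optimal path, and that $\Sigma_L$ contains the average of any $\theta L$ or more of those steps. Algorithm 1 makes the model accurate relative to the shape of each $\Sigma_L$, however thin that set is.

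**Algorithm 1: Compress$(g,b,n)$**

1. Compute $\gamma$ by Lemma 2.1(d). Let $h$ be a cut of $g$ at $(0,0)$.
2. For $L=1,2,4,\dots,2^J$, repeat the following.
   - Compute the set $\mathcal N$ of Lemma 2.2 for $\Sigma_L(h)$ and $\delta$.
   - If $\mathcal N\subset E(g)$, pass to the next $L$.
   - Otherwise choose $(p,q,\rho)\in\mathcal N$ with $\rho>g(p,q)$. Replace $h$ by $\min\{h,a\}$, where $a$ is a cut of $g$ at $(p,q)$.
3. Return $h$.

**Lemma 4.3.**

(a) *Algorithm 1 requests $O_N(M^2)$ cuts and performs $O_N(M^3)$ other operations. Its output $h$ is a minimum of $O_N(M)$ cuts.*

(b) *For each $L$ there is a point $\bar z=(\bar p,\bar q,\bar\rho)\in Q\times Q\times\mathbb R$, with $|\bar p-\bar q|_\infty\le2/L$ and $\bar\rho\ge\gamma-6/L$, such that the output $h$ satisfies*

$$(1-\tfrac1n)z+\tfrac1n\bar z\in E(g)\qquad\text{for all }z\in\Sigma_L(h). \tag{7}$$

**Proof.** (a) Throughout the algorithm, $g\le h\le g(0,0)+2\le\gamma+3$. Every point of $\Sigma_L(h)$ therefore satisfies $-9/\theta\le\rho-\gamma\le3$. On the other hand, if $p^\circ$ attains $g^\circ$, then $S_L(h)$ contains every $(p,q,\rho)$ such that $p,q\in Q$ are within $1/L$ of $p^\circ$ and $\gamma-6/L\le\rho\le\gamma-2/L$. Hence both sets are polytopes, and

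$$4L^{-d}\le\operatorname{vol}S_L(h)\le\operatorname{vol}\Sigma_L(h)\le12\cdot4^N/\theta.$$

When a cut $a$ is added, the half-space $\{\rho\ge a(p,q)\}$ meets $\mathcal N$, while its intersection with the new $\Sigma_L(h)$ has volume zero. By Lemma 2.2(b), the volume of $\Sigma_L(h)$ is multiplied by at most $1-c_d\delta^d$.

Each scale thus takes $O_N(\delta^{-d}(J+\log n))$ rounds, and all scales together take $O_N(M)$. A round requests $O_N(M)$ cuts to test $\mathcal N$, and performs $O_N(M^2)$ other operations. Step 1 costs $O_N(J)$.

(b) Let $S$ and $\Sigma$ be the sets $S_L(h)$ and $\Sigma_L(h)$ at the moment the algorithm leaves scale $L$. Let $\bar z$ be the centroid of $S$. Later cuts only shrink $\Sigma_L(h)$, so it suffices to prove (7) for $z\in\Sigma$.

Let $s$ be an affine function that is nonnegative on $E(g)$. Let $s_0=\min_\Sigma s$ and $W=\max_\Sigma s-s_0$. Since $\mathcal N\subset E(g)$, Lemma 2.2(a) gives $s_0\ge-\delta W$.

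Let $z^+$ maximize $s$ on $\Sigma$, and choose $z'\in E(h)$ with $\theta z^++(1-\theta)z'\in S$. Since $\theta\le1/2$, the identity

$$\theta z^++(1-\theta)z'=\theta z'+(1-\theta)\,\frac{\theta z^++(1-2\theta)z'}{1-\theta}$$

shows that $z'\in\Sigma$. Hence $\max_S(s-s_0)\ge\theta W$. Also $s-s_0\ge0$ on $S$, so Lemma 2.1(b) gives $s(\bar z)\ge s_0+\theta W/(d+1)$. For $z\in\Sigma$ we conclude that

$$s\big((1-\tfrac1n)z+\tfrac1n\bar z\big)\ge s_0+\frac{\theta W}{n(d+1)}=s_0+\delta W\ge0.$$

As $E(g)$ is closed and convex, (7) follows. ∎

The point $\bar z$ in (7) is the same for every step $z$, and it is almost stationary. A whole path can therefore be corrected by moving it once toward $\bar z$. The next lemma shows that this costs $O(1/n)$ once, and only $O(1/(nL))$ per period.

**Lemma 4.4.** *Let $h$ be the output of Algorithm 1, and let $f=f_{g,b}$. For each $L$ there is a function $\phi$ on $Q$ such that $f\le\phi\le f+4/n$ and*

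$$\rho+b\phi(q)-\phi(p)\le\frac{28}{nL}\qquad\text{for all }(p,q,\rho)\in\Sigma_L(h). \tag{8}$$

**Proof.** Let $\lambda=1/n$, take $\bar z$ from Lemma 4.3(b), and define $\phi$ by

$$(1-\lambda)\phi(p)+\lambda f(\bar p)=f(p^\lambda),\qquad p^\lambda=(1-\lambda)p+\lambda\bar p.$$

Concavity of $f$ gives $\phi\ge f$. Since $f$ is 1-Lipschitz and $Q$ has diameter 2,

$$(1-\lambda)(\phi(p)-f(p))=(1-\lambda)\big(f(p^\lambda)-f(p)\big)+\lambda\big(f(p^\lambda)-f(\bar p)\big)\le4\lambda(1-\lambda).$$

Thus $\phi\le f+4\lambda$.

Let $(p,q,\rho)\in\Sigma_L(h)$. By (7), the equation $f=T_{g,b}f$, and the bound $|\bar p-\bar q|_\infty\le2/L$,

$$\begin{aligned}
f(p^\lambda)&\ge(1-\lambda)\rho+\lambda\bar\rho+bf\big((1-\lambda)q+\lambda\bar q\big)\\
&\ge(1-\lambda)\rho+\lambda\bar\rho+bf\big((1-\lambda)q+\lambda\bar p\big)-2\lambda/L.
\end{aligned}$$

In terms of $\phi$, this reads

$$\rho+b\phi(q)-\phi(p)\le\frac{\lambda}{1-\lambda}\Big[(1-b)f(\bar p)-\bar\rho+\frac2L\Big].$$

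By Lemma 4.2 and (6), $(1-b)f(\bar p)\le\gamma+3(1-b)\le\gamma+6/L$. The bracket is therefore at most $14/L$, and $\lambda/(1-\lambda)\le2/n$. ∎

**Theorem 4.1.** *Let $g$ be a kernel, $b\in(0,1)$, $J=\lceil\log_2\frac1{1-b}\rceil$, and let $n\ge12J$ be an integer. The output $h$ of Algorithm 1 satisfies*

$$0\le f_{h,b}-f_{g,b}\le\frac{102J}{n}\qquad\text{on }Q.$$

**Proof.** Write $f=f_{g,b}$ and $F=f_{h,b}$. Since $h\ge g$, we have $F\ge f$. Let $p_0$ maximize $F-f$, and let $\{p_t\}$ be an optimal path for $(h,b)$ from $p_0$. Put

$$\Delta_t=F(p_t)-f(p_t)\in[0,\Delta_0],\qquad z_t=\big(p_t,\,p_{t+1},\,F(p_t)-bF(p_{t+1})\big)\in E(h).$$

Fix a scale $L$.

*Step 1: averages over a window.* For $\tau\ge0$, consider the average of $z_\tau,\dots,z_{\tau+L-1}$. It lies in $E(h)$, and its first two components differ by $(p_\tau-p_{\tau+L})/L$. By $F\ge f$, Lemma 4.2 and (6), its last component is

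$$\frac{F(p_\tau)-F(p_{\tau+L})}L+\frac{1-b}L\sum_{t=1}^{L}F(p_{\tau+t})\ge-\frac2L+g^\circ-2(1-b)\ge\gamma-\frac6L.$$

So this average lies in $S_L(h)$.

*Step 2: averages over nearby starting points.* Partition $Q$ into $n^N$ cubes of side $2/n$. Group the dates $t\in\{0,\dots,L-1\}$ according to the cube that contains $p_t$. Call a group $I$ *large* if $|I|\ge\theta L$. The other groups together contain at most $n^N\theta L=L/n$ dates.

Let $I$ be large. For $\tau\ge0$ define

$$P_\tau=\frac1{|I|}\sum_{t\in I}p_{t+\tau},\qquad F_\tau=\frac1{|I|}\sum_{t\in I}F(p_{t+\tau}).$$

The average of $z_{t+\tau}$ over $t\in I$ is $Z_\tau=(P_\tau,P_{\tau+1},F_\tau-bF_{\tau+1})$. Since $\theta/|I|\le1/L$, the window average in Step 1 equals $\theta Z_\tau+(1-\theta)z'$, where $z'$ is a convex combination of $z_\tau,\dots,z_{\tau+L-1}$. Hence $Z_\tau\in\Sigma_L(h)$, and (8) gives

$$F_\tau-\phi(P_\tau)\le b\big(F_{\tau+1}-\phi(P_{\tau+1})\big)+\frac{28}{nL}.$$

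Applying this for $\tau=0,\dots,L-1$, we obtain

$$F_0-\phi(P_0)\le b^L\big(F_L-\phi(P_L)\big)+\frac{28}n. \tag{9}$$

The points $p_t$ with $t\in I$ are all within $2/n$ of $P_0$, so

$$\phi(P_0)\le f(P_0)+\frac4n\le\frac1{|I|}\sum_{t\in I}f(p_t)+\frac6n.$$

The points $p_{t+L}$ may be far apart, but at this end concavity works in our favour:

$$\phi(P_L)\ge f(P_L)\ge\frac1{|I|}\sum_{t\in I}f(p_{t+L}).$$

Substituting both bounds in (9) gives

$$\sum_{t\in I}\Delta_t\le b^L\sum_{t\in I}\Delta_{t+L}+\frac{34|I|}n.$$

Sum this over the large groups, and use $0\le\Delta_t\le\Delta_0$ for the remaining dates. With $\xi=(34+\Delta_0)/n$, the result is

$$\frac1L\sum_{t=0}^{L-1}\Delta_t\le\frac{b^L}L\sum_{t=L}^{2L-1}\Delta_t+\xi. \tag{10}$$

*Step 3: combining the scales.* Let $U_L=L^{-1}\sum_{t<L}\Delta_t$. The average of $\Delta_t$ over $L\le t<2L$ is $2U_{2L}-U_L$. So (10) implies $U_L\le U_{2L}+\xi/2$ at every scale. At the last scale, (10) and (6) give $U_{2^J}\le\frac38\Delta_0+\xi$. Therefore

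$$\Delta_0=U_1\le\frac38\Delta_0+\Big(\frac J2+1\Big)\xi\le\frac38\Delta_0+\frac{3J}{2n}(34+\Delta_0)\le\frac12\Delta_0+\frac{51J}n,$$

where the last inequality uses $n\ge12J$. Hence $\Delta_0\le102J/n$. ∎

## 5. Value iteration by squaring

We now alternate squaring and compression. Recall that $H=1/(1-\beta)$. Given $\epsilon\in(0,1)$, set

$$K=\lceil\log_2(8H/\epsilon)\rceil,\qquad n=\lceil408K(K+1)/\epsilon\rceil,\qquad\beta_k=\beta^{2^k}.$$

**Algorithm 2: Value iteration by squaring** (input $\beta,R,\Lambda,\epsilon$)

1. Rescale so that $R=\Lambda=1$.
2. Let $h_0=\operatorname{Compress}(g_0,\beta,n)$. Let $f^0$ be the constant function $H\gamma$, where $\gamma$ is the number computed in this call.
3. For $k=0,\dots,K-1$, let $h_{k+1}=\operatorname{Compress}(h_k^{[\beta_k]},\beta_{k+1},n)$.
4. Return the operators $T_k=T_{h_k,\beta_k}$ and the function $\tilde v=(T_Kf^0)_*$, in the original units.

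The operator $T_k$ stands in for $2^k$ applications of $B_*$. The following is our main result.

**Theorem 5.1.** *Let Assumption 3.1 hold, and let $\Lambda>0$ and $\epsilon\in(0,1)$.*

(a) *Algorithm 2 uses at most*

$$C_N\Big(\frac1\epsilon\log_2\frac2{1-\beta}\Big)^{CN^2} \tag{11}$$

*operations and queries to $r_*$. Here $C$ is an absolute constant and $C_N$ depends only on $N$. Evaluating $\tilde v(x)$ takes one linear program in $2N+1$ variables, whose cost is also at most (11).*

(b) *If $\hat v$ is $\Lambda$-Lipschitz, then for all $f\in C(Q)$ and $k=0,\dots,K$,*

$$\|T_kf-\hat v_*\|\le\beta^{2^k}\|f-\hat v_*\|+\tfrac12\epsilon\Lambda R. \tag{12}$$

*Moreover, $|\tilde v-\hat v|\le\epsilon\Lambda R$ on $X$.*

(c) *Suppose instead that (5) holds. Let $\eta\in(0,1)$, and choose $\Lambda=V/(\sigma\eta^2)$ and $\epsilon=\eta^3\sigma/R$. Then $|\tilde v-\hat v|\le2\eta V$ on $(1-\eta)X$.*

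**Proof.** Every call to Algorithm 1 has $J\le K$, so the requirement $n\ge12J$ is met.

(a) By Lemma 4.3(a), each $h_k$ is a minimum of $O_N(M)$ affine kernels, and each call requests $O_N(M^2)$ cuts. In the first call a cut costs one query. In later calls it costs $O_N(M^2)$ operations, by Lemma 4.1. The total is $O_N(KM^4)$. This is bounded by (11), because $M=n^{(N+2)(2N+1)+2}$, $n=O(K^2/\epsilon)$ and $K=O(\epsilon^{-1}\log_2(2H))$. Finally, in rescaled units,

$$-\tilde v(x)=\max_{p,q\in Q}\{h_K(p,q)-p^\top x\}+\beta_KH\gamma.$$

This is a linear program with $2N+1$ variables and $O_N(M)$ constraints.

(b), (c) Work first in rescaled units, and let $f_k$ be the fixed point of $T_k$. Squaring leaves the fixed point unchanged by Lemma 4.1. Each compression raises it by at most $102K/n$ by Theorem 4.1. Hence, for $k\le K$,

$$0\le f_k-\hat f\le102K(K+1)/n\le\epsilon/4.$$

Since $T_k$ has modulus $\beta_k$, every $f\in C(Q)$ satisfies

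$$\|T_kf-\hat f\|\le\beta_k\|f-f_k\|+\epsilon/4\le\beta_k\|f-\hat f\|+\epsilon/2. \tag{13}$$

Lemma 4.2 and the choice of $\gamma$ give $\|f^0-\hat f\|\le3$. Also $\beta_K\le e^{-8/\epsilon}\le\epsilon/8$. Thus $\|T_Kf^0-\hat f\|\le\epsilon$. Taking conjugates and restoring the units, we obtain

$$|\tilde v-\hat f_*|\le\epsilon\Lambda R\quad\text{on }\mathbb R^N. \tag{14}$$

Part (b) follows from (13), (14) and Lemma 3.1(a). In part (c) we have $\epsilon\Lambda R=\eta V$, so the claim follows from (14) and Lemma 3.1(b). ∎

## 6. Examples and lower bounds

### 6.1. The linear model

If $\Gamma(x)=X$ for all $x$ and $r$ is $\Lambda$-Lipschitz in its first argument, then $\hat v$ is $\Lambda$-Lipschitz for every $\beta$. A bound independent of $\beta$ also holds in model (1) without growth, even when $A$ is dense or singular.

**Proposition 6.1.** *In (1), let $A\ge0$ have column sums at most one. Let $D\ge0$ have no zero column, and let $\mu$ be its smallest positive entry. Let $u$ be concave and $\kappa$-Lipschitz in $|\cdot|_1$. Then Assumption 3.1 holds on $X=\{x\ge0:|x|_1\le R\}$, and $\hat v$ is $(\kappa/\mu)$-Lipschitz.*

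**Proof.** The set $X$ is invariant, $c=0$ is always feasible, and the feasible triples $(x,c,y)$ form a polytope. Hence Assumption 3.1 holds with $r(x,y)=\max\{u(c):c\ge0,\ Dc=Ax-y\}$.

Let $\{x_t,c_t\}$ be a feasible plan, and let $x_0'\in X$. We construct a plan from $x_0'$. Given $x_t'$, let $s_t=(Dc_t-Ax_t')^+$ be the shortfall. Shortfall $i$ can be removed by lowering the components $c_{t,j}$ with $D_{ij}>0$ by at most $s_{t,i}/\mu$ in total. So there is a feasible $c_t'\le c_t$ with $|c_t-c_t'|_1\le|s_t|_1/\mu$, and the next state satisfies $x'_{t+1}\ge(Ax_t'-Dc_t)^+$.

Let $\zeta_t=(x_t-x_t')^+$. Considering the sign of each component of $Ax_t'-Dc_t$, we get

$$s_t+\zeta_{t+1}\le\big(A(x_t-x_t')\big)^+\le A\zeta_t.$$

Summing over components and dates gives $\sum_t|s_t|_1\le|\zeta_0|_1$. Thus $\hat v(x_0')\ge\hat v(x_0)-(\kappa/\mu)|x_0-x_0'|_1$. ∎

For comparison, take $A=D=1$, $u(c)=\min\{c,1\}$, and an integer $H\ge2$. Then $\Lambda=1$, and $u_*(p)=\min\{p-1,0\}$ for $p\ge0$. Run FVI on a uniform grid that contains $0$ and $1$ and has spacing greater than $2/(H-1)$. The nearest-point rule of [4] rounds $p/\beta$ back to $p$ at every grid point $p\le1$. The limit of FVI is therefore $Hu_*$ on the grid, and its conjugate at $x=H$ equals $H$. But $\hat v(H)=H(1-\beta^H)\le3H/4$.

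So with $R=H$, FVI on such a grid needs at least $(H-1)/2$ points to bring the error below $\Lambda R/4$. Algorithm 2 achieves this at a cost polynomial in $\log H$.

### 6.2. Two lower bounds

Theorem 5.1 does not extend to every problem covered by [4]. On that class, a number of queries linear in $H$ can be necessary.

**Proposition 6.2.** *Let $H\ge2$ be an integer, and let $A=D=\beta^{-1}\operatorname{diag}(1/4,4)$ in (1). Consider a deterministic algorithm that learns about $u$ through at most $H/2$ queries to $u_*$. There is a polyhedral concave $u:\mathbb R_+^2\to[0,1]$, with valid answers to the queries, for which the algorithm's uniform error in $\hat v$ on $\{x\ge0:|x|_1\le H\}$ is at least $H/32$.*

**Proof.** Let $c^t=\frac14(4^{-t},4^t)$. For $I\subset\{0,\dots,H-1\}$, define

$$u_I(c)=\max\Big\{\sum_{t\in I}\lambda_t:\lambda\ge0,\ \sum_{t\in I}\lambda_t\le1,\ \sum_{t\in I}\lambda_tc^t\le c\Big\}.$$

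Its conjugate is $-\infty$ outside $\mathbb R^2_+$. For $p\ge0$ it equals $\min\{0,\min_{t\in I}(p^\top c^t-1)\}$, with a minimizer at $0$ or at some $c^t$. At $p=(4^s,4^{-s})$ with $s\in\mathbb Z_+$, this is $-1/2$ if $s\in I$ and $0$ otherwise. By (2) and (3), the corresponding value function satisfies

$$(\hat v_I)_*(1,1)=-\tfrac12\sum_{t\in I}\beta^t.$$

Run the algorithm with $I=\{0,\dots,H-1\}$, returning the minimizers just described. Let $I'$ be the set of indices returned. The same answers are valid for $u_{I'}$, so the output is the same for both problems.

Since $|I\setminus I'|\ge H/2$ and $\beta^H\ge1/4$, the conjugates of the two value functions differ by at least $H/16$ at $(1,1)$. Both value functions lie in $[0,H]$, so the infima defining these conjugates can be restricted to $|x|_1\le H$. The uniform distance between the value functions on that set is therefore at least $H/16$, and the output is at distance at least $H/32$ from one of them. ∎

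Theorem 5.1 also fails in the presence of shocks.

**Proposition 6.3.** *Let $X=[0,1]$ and $x_{t+1}=(x_t+\omega_t)/2$, where the $\omega_t$ are independent and uniform on $\{0,1\}$. Let the return $u(x_t)$ be concave and 1-Lipschitz, so that the expected discounted return $\hat v$ is 2-Lipschitz. Every deterministic algorithm making $m$ queries to $u_*$ has worst-case uniform error at least $H/(24(m+1)^2)$.*

**Proof.** The uniform distribution is invariant, so $\int_0^1\hat v=H\int_0^1u$. Run the algorithm on $u(x)=-x^2/2$. Let $\tilde u\le u$ interpolate $u$ linearly between $0$, $1$ and the minimizers returned. The same answers are valid for $\tilde u$. An interval of length $\ell$ contributes $\ell^3/12$ to $\int(u-\tilde u)$, so this integral is at least $1/(12(m+1)^2)$. The two value functions are thus at distance at least $H/(12(m+1)^2)$. ∎

## 7. Concluding comments

We have shown that the dual Bellman operator of a deterministic concave problem on a compact state space can be squared repeatedly while its description stays small. In fixed dimension, a $\Lambda$-Lipschitz value function can therefore be computed to within $\epsilon\Lambda R$ at a cost polynomial in $1/\epsilon$ and $\log\frac1{1-\beta}$. The reason is that the model's errors accumulate once per time scale, whereas the usual estimate charges them once per period.

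The exponent $N^2$ in (11) arises because the sets $\Sigma_L$, of dimension $2N+1$, are resolved to a relative precision of about $n^{-N}$. We do not know whether it can be lowered to $O(N)$. We also do not know whether part (c) of Theorem 5.1 has an analogue when no interior state is sustainable.

## Appendix

### A.1 Proof of Lemma 2.2

Choose $z_0\in\Sigma$. For $i=1,\dots,d$, take a nonzero linear functional $\ell_i$ that vanishes on $z_j-z_0$ for all $j<i$. Let $z_i$ maximize $|\ell_i(z-z_0)|$ over $\Sigma$, which takes two linear programs. Scale $\ell_i$ so that $\ell_i(z_i-z_0)=1$.

The vectors $z_i-z_0$ form a basis. If $z=z_0+\sum_ja_j(z_j-z_0)\in\Sigma$, then applying $\ell_i$ gives $|a_i|\le1+\sum_{j>i}|a_j|$, so $|a_i|\le2^{d-i}$. In these coordinates $\Sigma$ also contains the standard simplex, and hence the cube $[0,1/d]^d$. After an affine change of coordinates, therefore,

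$$U\subset\Sigma\subset\kappa U,$$

where $U=[-1,1]^d$ and $\kappa\ge1$ depends only on $d$.

Let $\eta=\delta/(2\kappa+1)$ and

$$\mathcal N=\{\nu\in\eta\mathbb Z^d:\nu+\eta U\subset\Sigma\}.$$

There are $O_d(\delta^{-d})$ candidates, and each is tested by $2^d$ linear programs.

If $z\in\Sigma$, then $(1-2\eta)z+2\eta U\subset\Sigma$. A lattice point $\nu$ within $\eta$ of $(1-2\eta)z$ thus belongs to $\mathcal N$, and

$$z-\nu\in(2\kappa+1)\eta U=\delta U\subset\delta(\Sigma-\Sigma).$$

This proves (a). A closed half-space containing $\nu\in\mathcal N$ contains at least half of $\nu+\eta U$. This is at least a fraction $\frac12(\eta/\kappa)^d$ of the volume of $\Sigma$, which proves (b). ∎

### A.2 Proof of Lemma 3.1

Let $w=\hat f_*$. By (4) and Lemma 2.1(a), every $x\in\mathbb R^N$ satisfies

$$\begin{aligned}
w(x)&=\min_{p,q\in Q}\ \max_{(x',y)\in G}\big\{p^\top(x-x')+r(x',y)+\beta(q^\top y-\hat f(q))\big\}\\
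&=\max_{(x',y)\in G}\big\{r(x',y)-\Lambda|x-x'|_1+\beta w(y)\big\}.
\end{aligned}\tag{A1}$$

Thus $w$ is the value of a problem in which the state may jump at a cost of $\Lambda$ per unit. Taking $x'=x$ gives $w\ge Bw$ on $X$, and iterating gives $w\ge\hat v$ on $X$.

(a) The last line of (A1) defines a contraction on the bounded functions on $X$. If $\hat v$ is $\Lambda$-Lipschitz, then $\sup_{x'\in X}\{\hat v(x')-\Lambda|x-x'|_1\}=\hat v(x)$ on $X$, so $\hat v$ is a fixed point of this contraction. Hence $w=\hat v$ on $X$.

By (A1), for each $x\in\mathbb R^N$ there is $x'\in X$ with $w(x)\le w(x')-\Lambda|x-x'|_1$. For $p\in Q$ it follows that $p^\top x-w(x)\ge p^\top x'-w(x')$. So the infimum in $\hat f(p)=w_*(p)$ can be restricted to $X$, and it equals $\hat v_*(p)$.

(b) Adding a constant to $r$ shifts $w$ and $\hat v$ equally. We may therefore assume that $0\le r\le(1-\beta)V$. Then $0\le\hat v\le w\le V$ on $X$.

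Fix $x\in(1-\eta)X$, and let $m$ be the least integer with $\beta^m\le\eta$. Apply (A1) $m$ times, starting from $y_0=x$, to obtain maximizers $(x_t,y_{t+1})\in G$ for $0\le t<m$. Put $\alpha_t=|y_t-x_t|_1/\sigma$ and $\alpha=\sum_{t<m}\alpha_t$. Since $\beta^t>\eta$ for $t<m$ and $\Lambda\sigma\eta=V/\eta$,

$$w(x)\le\sum_{t<m}\beta^tr(x_t,y_{t+1})-\alpha V/\eta+\eta V. \tag{A2}$$

We remove the jumps by mixing with the sustainable state $0$. By (5), for each $t<m$ there is $\xi_{t,t}\in X$ with $\alpha_t\xi_{t,t}=y_t-x_t$. Extend it to a feasible path $\{\xi_{t,s}\}_{s\ge t}$, and define

$$\tilde x_s=\frac1{1+\alpha}\Big(y_s+\sum_{t<s}\alpha_t\xi_{t,s}\Big),\qquad0\le s\le m.$$

For $s<m$ we have

$$(1+\alpha)(\tilde x_s,\tilde x_{s+1})=(x_s,y_{s+1})+\sum_{t\le s}\alpha_t(\xi_{t,s},\xi_{t,s+1})+\sum_{s<t<m}\alpha_t\,(0,0).$$

Hence $(\tilde x_s,\tilde x_{s+1})\in G$. Since $r$ is concave and nonnegative, $(1+\alpha)r(\tilde x_s,\tilde x_{s+1})\ge r(x_s,y_{s+1})$. As $\tilde x_0=x/(1+\alpha)$, the sum in (A2) is at most $\psi(\alpha)$, where

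$$\psi(a)=(1+a)\,\hat v\Big(\frac x{1+a}\Big),\qquad a\ge-\eta.$$

The function $\psi$ is concave and nonnegative, so

$$\psi(\alpha)\le\psi(0)+\alpha\,\frac{\psi(0)-\psi(-\eta)}\eta\le\hat v(x)+\alpha V/\eta.$$

Substituting in (A2) gives $w(x)\le\hat v(x)+\eta V$. ∎
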